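# The Quadratic Cost of Uniformity in the Hard-Core Lemma, Relative to an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform hard-core lemma of Barak, Hardt and Kale turns a learner with advantage γ on all measures of density δ into an algorithm that finds a circuit with error δ. It runs for T = O(log(1/δ)/γ²) rounds. If the learner makes q queries to the measure and outputs circuits that cost s to evaluate, then the final circuit costs O(sT), but the algorithm spends about qsT² on finding it.

We show that this expense is unavoidable relative to an oracle. For small δ and γ, input length n, q ≥ n/δ, and all parameters at most 2^{n/100}, every algorithm needs Ω(qs log²(1/δ)/γ⁴) oracle queries. This matches the upper bound up to a constant factor once q exceeds a fixed polynomial in 1/γ and 1/δ. For learners that only draw m samples from the measure, with s ≥ m ≥ 4n, we prove a lower bound of Ω(ms/(εγ⁴)) for reaching a small error ε.

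In particular, every relativizing uniform hard-core lemma must square the running time of the learner, up to poly(n) factors. The non-uniform lemma loses only the factor T.

## 1 Introduction

Impagliazzo's hard-core lemma [7] traces the mild hardness of a boolean function to a dense set of inputs on which the function is nearly unpredictable. Klivans and Servedio [8] observed that its contrapositive is a statement about boosting: if every dense measure admits a small circuit with advantage γ, then some combination of such circuits is correct almost everywhere.

Security proofs against uniform adversaries also need to *find* this combination. The hypothesis is then a single algorithm A, the *weak learner*, which is given access to a dense measure and produces a circuit for it. Holenstein [6] proved a lemma of this kind. Barak, Hardt and Kale [2] reduced the number of rounds to T = O(log(1/δ)/γ²) for density δ, and Vadhan and Zheng [12] extended their method to a uniform min-max theorem.

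After [2], uniformity costs nothing in the size of the final circuit. It still appears to cost a great deal in time. In round t, the weight of a point depends on the values of all t − 1 earlier circuits at that point. These must be computed whenever A asks for a weight. If A makes q queries and its circuits cost s to evaluate, the total is of order

$$q\cdot s\cdot T^2 .$$

This is quadratic in the number of rounds. It is also quadratic in the running time of A, since both q and s may be as large as that running time. Thus hardness 2^k for the function only rules out weak learners with running time about 2^{k/2}.

There are natural ways to try to avoid this. One could reuse points across rounds, evaluate a random subset of the earlier circuits, design measures that are cheaper to compute, or fix the random coins of A and rewind it. We show that no relativizing method removes either square.

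### 1.1 Our Results.

An *instance* is a function f: {0,1}ⁿ → {±1} together with an oracle O. Circuits may have O-gates but no f-gates. A *(δ,γ)-weak learner* outputs, for every measure of density at least δ and with probability at least 1 − 2^{−n/4}, a circuit that agrees with f with probability at least 1/2 + γ under that measure.

A *booster of cost Q* is any randomized algorithm that makes at most Q queries to f and O and outputs a circuit with at most Q oracle gates. Its other computation is free, and it may use the code of the weak learner in any way.

Throughout, c > 0 is a small absolute constant, n is sufficiently large, and **each of q, m, s, 1/γ, 1/δ, 1/ε is at most 2^{n/100}**.

**THEOREM 1.1.** *Let δ, γ ≤ c, q ≥ n/δ and s ≥ 1. There are a distribution over instances and an algorithm A with the following properties.*

1. *A makes q non-adaptive queries to the measure and q + 1 queries to O. It runs in time (q + s)·poly(n) and outputs a circuit with at most s oracle gates.*
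2. *With probability 1 − o(1) over the instance, A is a (δ,γ)-weak learner.*
3. *Every booster of cost at most c·qs·log²(1/δ)/γ⁴ outputs a circuit of error at most δ with probability 2^{−Ω(n)}.*

Hence the algorithm of [2] is optimal in q, s, γ and δ simultaneously, once q exceeds the poly(1/γ, 1/δ) points that it samples for each Bregman projection.

The learner in Theorem 1.1 uses the oracle to choose its queries. Our second example shows that both squares persist for a learner that only sees random samples.

**THEOREM 1.2.** *Let γ ≤ c, ε ≤ 1/32, δ ≤ 1 and s ≥ m ≥ 4n, with m odd. There are a distribution over instances and an algorithm A with the following properties.*

1. *A draws m unlabeled samples from the measure and makes no queries. It runs in time s·poly(n) and outputs a circuit with at most s oracle gates.*
2. *With probability 1 − o(1) over the instance, A is a (δ,γ)-weak learner.*
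3. *Every booster of cost at most c·ms/(εγ⁴) outputs a circuit of error at most ε with probability at most 1/10.*

For ε = δ and m ≥ poly(1/γ, 1/δ), this is within a factor O(log²(1/δ)) of the upper bound. Taking m = s = t gives the following separation.

**COROLLARY 1.3.** *Fix small constants δ and γ, and let t be odd with 4n ≤ t ≤ 2^{n/100}. There is a distribution over instances such that, with probability 1 − o(1), f has a (δ,γ)-weak learner with running time t·poly(n) and a circuit of size t·poly(n) with error at most δ. Yet finding any circuit of error at most δ with probability above 1/10 has cost Ω(t²).*

The small circuit exists by [2]. A relativizing uniform hard-core lemma must succeed on every instance on which A is a weak learner. So no such lemma has running time t^{2−Ω(1)}·poly(n, 1/γ, 1/δ).

Earlier lower bounds concern other resources. Freund [5] bounded the number of rounds of boosting. Lu, Tsai and Wu [10] proved that strongly black-box proofs of the hard-core lemma lose a factor Ω(log(1/δ)/γ²) in circuit size.

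The closest work is by Blanc, Hayderi, Koch and Tan [3]. They show, without any oracle, that a size loss of Ω(1/γ²) is necessary (see also Kumar [9]). They also show that smooth boosting can increase the sample complexity by a factor Ω̃(1/γ²). All of these bounds are linear in the resources of the weak learner and in 1/γ². To our knowledge, ours are the first that involve the product of two of its resources, or the factor 1/γ⁴.

On the algorithmic side, Abbas, Chen, Nguyen and de Wolf [1] account for the cost of evaluating the measures of [2] in a quantum version of that algorithm. Their bound also contains 1/γ⁴. Our lower bounds are for classical algorithms only.

Two of our ingredients have clear precedents. Treating weak circuits as noisy copies of f, and reducing to a question about biased coins, is standard in black-box lower bounds [5, 10, 11]. Chen, Chung and Liao [4] prove a related lower bound on the number of distinguisher calls in a single run of a leakage simulator. Secondly, the weak learner of [3], like the one in Theorem 1.2, adds up very weak votes contributed by individual samples.

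## 2 Overview of the proofs

Both examples hide a small set R of inputs. Circuits with an advantage outside R are available for free. Circuits with an advantage inside R can be obtained only by exhibiting many points of R.

This makes weak learning easy. If a measure lies mostly outside R, the free circuits work. Otherwise the measure itself tells the learner where to find points of R. A booster is given no such measure. It has to recognize points of R by comparing the free circuits with f, and each comparison is one toss of a slightly biased coin.

### 2.1 Learners with queries.

For Theorem 1.1, the oracle issues *tickets*. A ticket lists q points, about half of them in R. Whoever selects a constant fraction of these points, with only O(δq) of the selected points outside R, receives a key to one new circuit.

A dense measure with substantial weight on R makes such a selection directly. A booster needs Ω(qT) circuit evaluations to make it. The free circuits are biased towards the *wrong* answer on R, so the booster needs Ω(T) keys to overrule them. The two costs multiply because different tickets involve different points.

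### 2.2 Learners with samples.

Tickets cannot be used for Theorem 1.2, since a booster may give the learner any points it likes, including points it has used before. Instead, every point z indexes a very weak predictor. On R, this predictor is helpful if z ∈ R and slightly harmful otherwise, and the two effects cancel exactly for a random z.

A point is therefore useful only to the extent that its membership in R is known. A potential argument bounds how fast this knowledge can grow. The potential is the generalized Kullback-Leibler divergence, which [2] uses for the upper bound.

## 3 Measures, Oracles and Shares

Let X = {0,1}ⁿ and N = 2ⁿ. Logarithms are natural. A *sign* is a random variable with values in {±1}.

A *measure* is a function M: X → [0,1]. Its *density* μ(M) is its average value, and M is *δ-dense* if μ(M) ≥ δ. We write x ∼ M for a point drawn with probability proportional to M(x). If M is δ-dense, each point has probability at most 1/(δN). The *correlation* of a circuit C under M is E_{x∼M}[C(x)f(x)], so advantage γ means correlation 2γ. The *error* of C is Pr[C(x) ≠ f(x)] for uniform x.

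A weak learner must handle all δ-dense measures, including those that depend on the instance. The success probability of a booster is taken over the instance and the booster's coins.

### 3.1 The upper bound.

The algorithm of [2, Theorem 1.1] makes T = O(log(1/δ)/γ²) calls to A and returns the majority of the resulting circuits. With high probability this majority has error at most δ.

A value of any of its measures at x is computed from f(x) and the values of at most T circuits at x. Each round needs q such values for A and poly(1/γ, 1/δ) more for the projection. For the learner of Theorem 1.1 the cost is therefore

$$O\big((q+\mathrm{poly}(1/\gamma,1/\delta))\cdot sT^2\big).$$

For the learner of Theorem 1.2, rejection sampling gives the same bound with q = O(m/δ). Failures of A add only T·2^{−n/4} = o(1) to the failure probability.

### 3.2 Shares.

We use secret sharing to make a table of signs expensive to read. To store it *with d shares*, replace each entry independently by d signs that are uniform subject to having that entry as their product.

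Any d − 1 shares of an entry are uniform and independent of the table. Queries can thus be answered with fresh random signs until the last share of an entry is requested. Only then is the entry needed, and we say that it is *read*. An algorithm that makes Q queries reads at most Q/d entries.

## 4 Two Games with Biased Coins

In both games a player tosses coins adaptively, and the outcomes are signs that are independent given the means. By averaging, we may assume that the player is deterministic.

### 4.1 Selecting coins.

**LEMMA 4.1.** *Let p ≤ 2^{−28}, κ ≤ 1/4 and L = log(1/p). Each of q coins independently has mean κ or −κ, with equal probability. A player makes at most K = qL/(8192κ²) tosses and selects a set J of coins. It wins if |J| ≥ q/256 and at most 4pq coins in J have positive mean. Then it wins with probability at most 2e^{−pq}.*

*Proof.* Define θ by tanh θ = κ, and let ℓ_j be θ times the sum of the outcomes of coin j so far. Given the transcript, the means are independent, and coin j has positive mean with probability

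$$\frac{e^{\ell_j}}{2\cosh \ell_j}\ \ge\ \frac1{4\cosh^2\ell_j}. \tag{4.1}$$

Let Φ = ∏_j cosh ℓ_j. A toss of coin j with outcome y multiplies Φ by cosh θ·(1 + yκ tanh ℓ_j). The conditional mean of y is κ tanh ℓ_j. So the expected factor is at most

$$\frac{1+\kappa^2}{\sqrt{1-\kappa^2}}\le e^{2\kappa^2},$$

and at the end E Φ ≤ e^{qL/4096}.

Call coin j *settled* if cosh ℓ_j ≥ p^{−1/4} at the end. If at least q/512 coins are settled, then Φ ≥ e^{qL/2048}. By Markov's inequality this has probability at most e^{−qL/4096} ≤ e^{−pq}.

Otherwise, a set J of size at least q/256 contains at least q/512 unsettled coins. By (4.1), the expected number of positive coins in J, given the transcript, is at least q√p/2048 ≥ 8pq. By the Chernoff bound, their number is at most 4pq with probability at most e^{−pq}. □

### 4.2 Guessing a common sign.

**LEMMA 4.2.** *Let 0 < p < 1 and κ ≤ 1/2. Let σ be a uniform sign. For z in a finite set, let r(z) be independent bits of mean p, independent of σ. Each z has an ordinary coin of mean κ(r(z) − p) and a special coin of mean σκ(r(z) − p). A player makes at most K tosses, tossing each special coin at most once, and outputs a number ω ∈ [−1,1]. Then*

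$$\mathbb E[\sigma\omega]\le 8\kappa^2\sqrt{pK}.$$

*Proof.* Let P_σ be the distribution of the transcript given σ. Let P₀ be its distribution when all special coins are fair. Expectations below are under P₀.

Let π_z be the posterior probability that r(z) = 1, given the ordinary tosses of z so far. Under P₀ it is a martingale, and only an ordinary toss of z changes it. We first show that, at the end of the game,

$$V:=\mathbb E\sum_z(\pi_z-p)^2\le 4p\kappa^2K. \tag{4.2}$$

Consider the divergence

$$\psi(\pi)=p\log\frac p\pi+\pi-p=\int_p^\pi\frac{u-p}{u}\,du\ \ge\ \frac{(\pi-p)^2}{2}.$$

Suppose an ordinary toss of z changes π_z from π to π′. Let F be the distribution of the outcome given the past, and F₁ its distribution given r(z) = 1. On outcome y, Bayes' rule gives π′/π = F₁(y)/F(y). Since E π′ = π,

$$\mathbb E\,\psi(\pi')-\psi(\pi)=p\,\mathrm{KL}(F\|F_1)\le p\,\chi^2(F\|F_1)=p\,\frac{\kappa^2(1-\pi)^2}{1-\kappa^2(1-p)^2}\le2p\kappa^2 .$$

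Initially Σ_z ψ(π_z) = 0. Summing over the tosses proves (4.2).

Now let S be the set of z whose special coin has been tossed, and let y_z be the outcome. The probability of a transcript factors over z, so

$$\Lambda_\sigma:=\frac{dP_\sigma}{dP_0}=\prod_{z\in S}\big(1+\sigma\kappa\,y_z(\pi_z-p)\big).$$

Put A_z = y_z(π_z − p) once z ∈ S, and A_z = 0 before that. Under P₀ each A_z is a martingale starting at 0, and each toss changes at most one of them. Hence E[A_z A_{z′}] = 0 for z ≠ z′, which gives E(Σ_z A_z)² ≤ V.

We use 1 − Λ ≤ −log Λ, together with log(1 + u) ≥ u − u² for |u| ≤ 1/2. These give

$$\mathrm{TV}(P_\sigma,P_0)=\mathbb E(1-\Lambda_\sigma)_+\le\kappa\,\mathbb E\Big|\sum_zA_z\Big|+\kappa^2\,\mathbb E\sum_zA_z^2\le\kappa\sqrt V+\kappa^2V .$$

The left side is also at most 1, so it is at most 2κ√V. In the actual game, therefore,

$$\mathbb E[\sigma\omega]\le \mathrm{TV}(P_1,P_{-1})\le4\kappa\sqrt V\le8\kappa^2\sqrt{pK}.\qquad\square$$

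## 5 A Tight Bound for Learners with Queries

In this section we prove Theorem 1.1. Let p be the power of two with 8δ ≤ p < 16δ. Put κ = 8γ and L = log(1/p). For small c we have p ≤ 2^{−28} and κ ≤ 1/4. The assumption on q gives pq ≥ 8n.

The instance and the learner appear in Figure 1. Part 1 of the theorem is immediate from it.

> **Instance.** Choose f uniformly, and independently choose a uniform set R ⊂ X of size pN. Let f̃ equal f outside R and −f on R. For each *ticket* i ∈ {0,1}^{2n}, choose independently:
>
> - points z_{i1}, …, z_{iq}, each uniform in R or uniform in X∖R according to its own fair coin;
> - a uniform key k_i ∈ {0,1}ⁿ;
> - for each x ∈ X, a sign g_i(x) of mean κf̃(x) and a sign h_i(x) of mean κf(x).
>
> A set J ⊆ [q] *passes* for i if |J| ≥ q/256 and at most 4pq indices j ∈ J have z_{ij} ∉ R.
>
> **Oracle.**
>
> - Point(i, j) returns z_{ij}.
> - Share(i, x, a) returns the a-th of s shares of g_i(x).
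> - Check(i, J) returns k_i if J passes for i, and ⊥ otherwise.
> - Eval(i, k, x) returns h_i(x) if k = k_i, and ⊥ otherwise.
>
> **Learner.** Pick a uniform ticket i. Put each j in J independently with probability M(z_{ij}), and call Check(i, J). If a key k is returned, output the circuit Eval(i, k, ·). Otherwise output the circuit that computes g_i from its shares.

*Figure 1: The instance and the weak learner for Theorem 1.1.*

### 5.1 The learner succeeds.

Fix f and R. First consider a fixed δ-dense measure M whose values are multiples of 1/N, and let α = Pr_{x∼M}[x ∈ R]. Say that a run of A *fails* if its output has correlation below 3γ. We bound the probability of failure over the data of one ticket and the choice of J.

The expected correlations of h_i and g_i are κ and κ(1 − 2α). By Hoeffding's inequality, each falls more than γ below its expectation with probability at most exp(−γ²δN/2) ≤ e^{−n}. If α ≤ 1/4, both expectations are at least 4γ, so either output is good enough.

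Suppose α > 1/4. Let a and b be the averages of M on R and on X∖R. Then

$$a=\frac{\alpha\,\mu(M)}p>\frac1{64},\qquad (1-p)\,b<3pa\le3p .$$

So each j lies in J with probability at least 1/128. It lies in J and has z_{ij} ∉ R with probability b/2 ≤ 2p. By Chernoff bounds, J passes except with probability e^{−q/1024} + e^{−2pq/3} ≤ 2e^{−n}, and then the output is h_i.

In both cases the failure probability is at most 3e^{−n}. For a given oracle, the failure probability of A is the average of N² numbers in [0,1], one for each ticket. Over the choice of the oracle these numbers are independent. Their average exceeds 3e^{−n} + N^{−1/3} with probability at most exp(−2N^{4/3}). A union bound covers all of the at most (N + 1)^N measures under consideration.

For a general δ-dense M, round its values up to multiples of 1/N. This changes the output distribution of A by at most q/N in total variation. It changes every correlation by at most 2/(δN) ≤ γ. So A achieves correlation 2γ except with probability

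$$3e^{-n}+N^{-1/3}+q/N\le 2^{-n/4}.$$

This proves part 2.

### 5.2 Every booster fails.

Set

$$K=\frac{qL}{8192\kappa^2},\qquad U=\frac{L}{10\kappa^2},\qquad Q=\frac{sKU}{2}=\Theta\!\left(\frac{qs\log^2(1/\delta)}{\gamma^4}\right).$$

Let B be a booster of cost Q. We study experiments that run B and then evaluate its output C on at most v = 16n/p independent uniform points, called *challenges*.

#### 5.2.1 An ideal experiment.

A ticket is *touched* when it first appears in a query. A point is touched when it first appears in a query, as a challenge, or as a point of a touched ticket. At most ν = O(vqQ) points are touched.

We decide membership in R only when a point is touched. Given the past, R is uniform among the sets of size pN that agree with the decisions made so far. Thus:

- A new point that is queried, or drawn as a challenge, lies in R with probability p ± O(ν/N).
- A challenge is already touched with probability at most ν/N.
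- Given its fair coin, a ticket point is already touched with probability at most ν/(pN). Otherwise, by symmetry, it is uniform among the untouched points.

In the *ideal experiment*, every challenge and every ticket point is uniform among the untouched points. Each new point is placed in R independently, with probability 1/2 if it is a ticket point and probability p otherwise. The values of f, the keys and the tables are generated as before.

Coupling the two experiments step by step shows that they differ with probability

$$O\!\left(\frac{\nu^2}{pN}\right)\le2^{-2n/3}. \tag{5.1}$$

#### 5.2.2 Few keys are used.

A query Eval(i, k_i, ·) is said to *open* ticket i.

**CLAIM 1.** *Run B and then evaluate C on one challenge. Except with probability 2^{−n/2}, at most U tickets are opened.*

*Proof.* We work in the ideal experiment. There are at most 2Q queries. Call a touched ticket *paid* once more than K entries g_{i′}(z) have been read with z among its points and i′ arbitrary. Different tickets have disjoint sets of points, so at most 2Q/(sK) = U tickets are ever paid.

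If a ticket that is never paid is opened, one of the following events occurs.

(a) Some key is used in Eval before Check has returned it.

(b) Check accepts a query for a ticket that is not yet paid.

Event (a) has probability at most 2Q/N.

For (b), fix u, w ≤ 2Q. Consider the event that the first such acceptance happens at query number w and concerns the u-th touched ticket. Denote the points of this ticket by z₁, …, z_q.

We construct a player for Lemma 4.1, where coin j has positive mean exactly when z_j ∉ R. The player generates the rest of the experiment itself, including f and all the h_i.

- When an entry g_{i′}(z_j) is read, the player sets it to f(z_j) times a new toss of coin j. It gives up if it needs more than K tosses.
- Before query w, it answers every Check query for this ticket with ⊥.
- At query w it outputs the submitted set J.

On the event under consideration this simulation is exact, since an earlier acceptance for this ticket would have been an earlier occurrence of (b). On that event the player wins.

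A union bound over u and w shows that (b) has probability at most 8Q²e^{−pq} ≤ 8Q²e^{−8n}. Adding (5.1) proves the claim. □

#### 5.2.3 Error bound.

Now evaluate C on all v challenges. We *truncate* each evaluation: if it is about to open more than U distinct tickets, we stop it and output 1. By Claim 1, in the real experiment some evaluation is stopped with probability at most v·2^{−n/2}.

**CLAIM 2.** *In the ideal experiment, each truncated evaluation errs with probability at least p/2, conditioned on everything that happened before its challenge was drawn.*

*Proof.* Let x be the challenge. It is a new point, and it belongs to no ticket touched at any time. Since f(x) is uniform, f̃(x) is independent of whether x ∈ R.

Condition on f̃(x) and on all other randomness except the membership of x, the value f(x), and the values h_i(x). The output is then a function of at most U independent signs h_i(x)f̃(x). Their mean is −κ if x ∈ R and κ otherwise.

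Let a and b be the probabilities of the output −f̃(x) when x ∈ R and when x ∉ R, respectively. Applying the Cauchy-Schwarz inequality to the likelihood ratio gives

$$a^2\le b\left(1+\frac{4\kappa^2}{1-\kappa^2}\right)^{U}\le b\,e^{5\kappa^2U}=\frac b{\sqrt p}.$$

The probability of an error is p(1 − a) + (1 − p)b. If a ≤ 1/2, the first term is at least p/2. Otherwise b ≥ √p/4, and the second term is at least p/2. □

By Claim 2, the number of errors in the ideal experiment stochastically dominates a binomial variable of mean pv/2 = 8n. It is below 4n with probability at most e^{−n}.

On the other hand, suppose that in the real experiment C has error at most δ ≤ p/8. Its expected number of errors on the challenges is then at most 2n. By Markov's inequality, it makes fewer than 4n errors with probability at least 1/2. Therefore

$$\Pr[C\text{ has error at most }\delta]\le2\left(e^{-n}+2^{-2n/3}+v\,2^{-n/2}\right)=2^{-\Omega(n)} .$$

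This proves part 3, and with it Theorem 1.1. □

## 6 A Bound for Learners with Samples

In this section we prove Theorem 1.2. Put p = 8ε ≤ 1/4, λ = 16γ/√m and d = ⌊s/m⌋. For small c we have γ ≤ 2^{−10}. The oracle is the single table in Figure 2, and part 1 is again immediate.

> **Instance.** Choose f uniformly. Choose independent bits r(x) of mean p, and let R = {x : r(x) = 1}. For all z, x ∈ X, choose independent signs Y(z, x) with
>
> $$\mathbb E\,Y(z,x)=\lambda f(x)\big(1-p+r(z)-r(x)\big).$$
>
> **Oracle.** The table Y, stored with d shares.
>
> **Learner.** Draw a sample S = (z₁, …, z_m) from M. Output the circuit
>
> $$C_S(x)=\mathrm{MAJORITY}\big(Y(z_1,x),\dots,Y(z_m,x)\big).$$

*Figure 2: The instance and the weak learner for Theorem 1.2.*

When z and x are drawn from the same measure, r(z) − r(x) has mean zero. This is why the learner works. When x ∈ R and z is uniform, the whole expression has mean zero. This is why boosting is expensive.

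### 6.1 The learner succeeds.

We need a standard estimate for majority. Let y₁, …, y_m be independent signs with means u_j, and suppose b = Σ_j u_j² ≤ 1. Then

$$\Big|\,\mathbb E\,\mathrm{MAJORITY}(y)-c_m\sum_ju_j\Big|\le b,\qquad c_m=2^{-(m-1)}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2m}}. \tag{6.1}$$

To see this, expand majority in the Fourier basis. The constant coefficient is 0, and each coefficient of degree one is c_m. By Parseval and Cauchy-Schwarz, the remaining terms contribute at most (e^b − 1 − b)^{1/2} ≤ b.

Fix f and r. For a tuple S of m distinct points, write

$$f(x)C_S(x)=\phi_S(x)+e_S(x),$$

where φ_S(x) is the expectation over Y. Then |e_S(x)| ≤ 2.

For disjoint tuples S and S′, the products e_S(x)e_{S′}(x) are independent over x and have mean zero. By Hoeffding's inequality,

$$\frac1N\sum_xe_S(x)\,e_{S'}(x)\le N^{-1/4}\quad\text{for all disjoint }S,S', \tag{6.2}$$

except with probability N^{2m}·exp(−√N/32) = o(1). Assume (6.2), and let M be any δ-dense measure.

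#### 6.1.1 The signal.

Let α = Pr_{x∼M}[x ∈ R], and let α_S be the fraction of the sample that lies in R. The sample repeats a point with probability at most m²/(δN). It has α_S < α − 1/4 with probability at most e^{−m/8}.

If neither happens, apply (6.1) at each x, with b ≤ 4mλ² ≤ γ. This gives

$$\mathbb E_{x\sim M}\,\phi_S(x)\ \ge\ c_m\,m\lambda\,(1-p+\alpha_S-\alpha)-\gamma\ \ge\ \frac{8\gamma}{\sqrt2}-\gamma\ \ge\ 4\gamma .$$

#### 6.1.2 The noise.

Call a tuple S of distinct points *bad* if E_{x∼M} e_S(x) < −2γ. Let S₁, …, S_k be pairwise disjoint bad tuples. By Cauchy-Schwarz, the density of M, and (6.2),

$$4\gamma^2k^2\le\mathbb E_{x\sim M}\Big(\sum_ie_{S_i}(x)\Big)^2\le\frac{4k+k^2N^{-1/4}}{\delta}.$$

Since N^{−1/4} ≤ 2γ²δ, it follows that k ≤ 2/(γ²δ).

Take a maximal family of pairwise disjoint bad tuples. Its union has at most 2m/(γ²δ) points and meets every bad tuple. So the sample is bad with probability at most 2m²/(γ²δ²N).

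Altogether, C_S has correlation at least 2γ except with probability

$$e^{-m/8}+\frac{3m^2}{\gamma^2\delta^2N}\le2^{-n/4}.$$

This proves part 2.

### 6.2 Every booster fails.

Let B be a booster of cost Q = c·ms/(εγ⁴) with output C. Define

$$\rho=\frac1N\sum_xr(x)\,C(x)\,f(x).$$

With probability 1 − o(1) we have |R| ≥ 3pN/4. If C also has error at most ε = p/8, then ρ ≥ p/2. Therefore

$$\Pr[C\text{ has error at most }\varepsilon]\le\frac4{p^2}\,\mathbb E\rho^2+o(1). \tag{6.3}$$

For independent uniform points x₁ and x₂,

$$\mathbb E\rho^2=\mathbb E\big[r(x_1)\,r(x_2)\,f(x_1)\cdot C(x_1)\,C(x_2)\,f(x_2)\big].$$

Put σ = f(x₁). Let ω = C(x₁)C(x₂)f(x₂), except that ω = 0 if B queries f at x₁. The probability that B makes this query, or that x₁ = x₂, is at most (Q + 1)/N. Hence

$$\mathbb E\rho^2\le\frac{Q+1}N+p^2\,\Big|\mathbb E\big[\sigma\omega\ \big|\ x_1\ne x_2,\ r(x_1)=r(x_2)=1\big]\Big| . \tag{6.4}$$

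We bound the last expectation by Lemma 4.2, with κ = 3λ and hidden bits r(z) for z ∉ {x₁, x₂}. The player chooses x₁, x₂ and all values of f except σ. It can imitate the ordinary coins of x₁ and x₂ by itself, because their bits are known. It then runs B and evaluates C twice to compute ω, stopping with ω = 0 if B asks for f(x₁).

When an entry Y(z, x) is first read, the player generates it as follows.

1. Suppose x ≠ x₁. The player chooses uniformly among three options: an ordinary toss of z, the negation of an ordinary toss of x, and a private sign of mean κ(1 − p). It multiplies the result by f(x). The mean is λf(x)(1 − p + r(z) − r(x)), as required.
2. Suppose x = x₁ and z ∉ {x₁, x₂}. With probability 1/3 the player tosses the special coin of z, and otherwise it uses a fair sign. The mean is λσ(r(z) − p), which is correct because r(x₁) = 1.
3. For Y(x₁, x₁) and Y(x₂, x₁), the player uses fair signs.

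Only the third rule is inexact. It changes the distribution by at most λ in total variation, and hence E[σω] by at most 2λ.

Each special coin is tossed at most once. There are at most 3Q queries in all and d ≥ s/(2m), so the number of tosses is at most

$$K=\frac{3Q}{d}\le\frac{6c\,m^2}{\varepsilon\gamma^4}.$$

Apply Lemma 4.2 to ω and to −ω, and substitute into (6.4) and (6.3). We obtain

$$\Pr[C\text{ has error at most }\varepsilon]\le32\kappa^2\sqrt{pK}+8\lambda+\frac{4(Q+1)}{p^2N}+o(1).$$

Here κ² = 2304γ²/m and pK ≤ 48c·m²/γ⁴, so the first term is O(√c). The remaining terms are o(1), because m ≥ 4n and all parameters are at most 2^{n/100}. For small c the total is at most 1/10. This proves part 3, and with it Theorem 1.2. □

**REMARK 6.1.** For learners with samples, a factor log²(1/δ) separates Theorem 1.2 from the bound of Section 3.1. We also leave open the ranges q < n/δ in Theorem 1.1 and s < m in Theorem 1.2.

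## References

[1] Amira Abbas, Yanlin Chen, Tuyen Nguyen, and Ronald de Wolf. QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses. arXiv:2510.05089, 2025.

[2] Boaz Barak, Moritz Hardt, and Satyen Kale. The uniform hardcore lemma via approximate Bregman projections. In *Proc. 20th ACM-SIAM SODA*, 2009.

[3] Guy Blanc, Alexandre Hayderi, Caleb Koch, and Li-Yang Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *Proc. 65th IEEE FOCS*, 2024. arXiv:2409.11597.

[4] Yi-Hsiu Chen, Kai-Min Chung, and Jyun-Jie Liao. On the complexity of simulating auxiliary input. In *Proc. EUROCRYPT*, 2018.

[5] Yoav Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[6] Thomas Holenstein. Key agreement from weak bit agreement. In *Proc. 37th ACM STOC*, 2005.

[7] Russell Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. 36th IEEE FOCS*, 1995.

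[8] Adam R. Klivans and Rocco A. Servedio. Boosting and hard-core set construction. *Machine Learning*, 51(3):217–238, 2003.

[9] Vinayak M. Kumar. Most juntas saturate the hardcore lemma. arXiv:2510.25165, 2025.

[10] Chi-Jen Lu, Shi-Chun Tsai, and Hsin-Lung Wu. Complexity of hard-core set proofs. *Computational Complexity*, 20(1):145–171, 2011.

[11] Ronen Shaltiel and Emanuele Viola. Hardness amplification proofs require majority. *SIAM Journal on Computing*, 39(7):3122–3154, 2010.

[12] Salil Vadhan and Colin Jia Zheng. A uniform min-max theorem with applications in cryptography. In *Proc. CRYPTO*, 2013.
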